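# A Short Proof of the Latency Bounds for MDS-Coded Computing over Packet Erasure Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Han, Sohn and Moon bounded the expected run-time of $(n,k)$ maximum distance separable (MDS) coded computing when lost packets are retransmitted without limit. In their model, computation times and single transmission times are independent and exponential, and erasures are independent. We give a short, self-contained proof of their lower and upper bounds in this model. When each worker computes one inner product, the only inequality for order statistics that we use is monotonicity. The closed form of the lower bound, originally justified by a large-$n$ approximation, follows for all $n>k$ by comparing two sums term by term. Two brief counts extend the bounds to general $k$. The proof also produces an upper bound that is never worse than the original, and a separate argument shows that it is at most four times the expected run-time in this model.**

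***Index Terms*—Coded computation, order statistics, packet erasure channels**

## I. Introduction

A job that is spread over many machines can be held up by a few slow ones. The authors of [1] showed that coding removes much of this delay for linear tasks: with an $(n,k)$ MDS code, the master needs answers from only $k$ of its $n$ workers. The run-time is then an order statistic, whose mean is explicit for exponential delays.

Later work added a communication stage. The authors of [2] treat a wireless channel that serves one worker at a time, and the authors of [3] treat groups of workers joined to the master by links with random delay. In [4], Han, Sohn and Moon let each link erase packets, which must then be sent again. Their main result is a pair of lower and upper bounds on the expected run-time [4, Theorems 2 and 3]. They develop the model further in [5]. All comparisons below are with the text of [4].

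### A. Motivation

With two stages, the run-time is the $k^{\text{th}}$ smallest of $n$ sums. The proof in [4] sorts the computation times and the communication times separately, so it must account for every way of pairing the two lists. This takes two propositions, each proved by rearranging permutations and reaching a contradiction. These propositions are known as inequalities for ordered sums [6]. They are the diagonal case of Weyl's eigenvalue inequalities [7], and they also have short counting proofs.

A further step in [4] puts the lower bound in closed form. It assumes that $n$ is large and $k$ is linear in $n$, replaces harmonic numbers by logarithms, and differentiates twice. We look for an argument that is more direct and is exact for finite $n$.

### B. Contribution

We sort the computation times only. Suppose that we wait until $s$ workers have finished computing, discard the others, and let those $s$ start transmitting together. This can only delay the master. When each worker computes one inner product, the mean length of each phase is a harmonic sum, and the upper bound of [4] can be read off at once. The lower bound is read off in the same way after a termwise comparison identifies its closed form.

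Delaying communication until a common starting time is not a new idea. It appears with $s=k$ in [2, Eq. (7)], and with all workers in [3, Lemma 2] and [4, Section III-B]. The last of these also notes that the closed-form lower bound has a direct interpretation. Numbering by order of completion is used in [3]. Our observation is that the intermediate values of $s$ give the entire upper bound of [4], in a sharper form.

### C. Organization and Notations

Section II gives the model. Section III treats one inner product per worker, and Section IV treats general $k$. Appendices A–C complete the proofs of these results. Section V and Appendix D concern the tightness of the sharper bound and are not needed for the theorems of [4]. Section VI concludes.

We write $[n]=\{1,\dots,n\}$ and $H_j=\sum_{l=1}^{j}1/l$, with $H_0=0$. The $j^{\text{th}}$ smallest of $Z_1,\dots,Z_n$ is $Z_{(j)}$. An Erlang variable of shape $r$ and rate $\lambda$ is a sum of $r$ independent exponential variables of rate $\lambda$.

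## II. Problem Statement

We use the model of [4]. A matrix-vector product consisting of $m$ inner products is encoded with an $(n,k)$ MDS code, where $n>k$ and $k$ divides $m$. Worker $j$ computes $m/k$ coded inner products in time $X_j$, which is exponential with rate $k\mu_1/m$, where $\mu_1>0$.

The worker then sends its results in $m/k$ successive packets. Each attempt lasts an exponential time of rate $\mu_2>0$ and is erased with probability $\epsilon\in[0,1)$. A packet is repeated until it arrives. All computation times, attempt durations and erasures are independent.

Let $S_j$ be the total communication time of worker $j$. The master finishes at time

$$
T=\underset{j\in[n]}{k^{\text{th}}\min}\,(X_j+S_j). \tag{1}
$$

Our aim is to bound $\mathbb E[T]$. We abbreviate

$$
a=\frac{m}{k\mu_1},\qquad b=\frac{1}{(1-\epsilon)\mu_2}.
$$

## III. Latency Analysis for $k=m$

We need two standard facts, which hold for every $k$. The first is also used in [4], and the second comes from Rényi's representation [8].

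**Lemma 1.**

(i) Each $S_j$ is Erlang with shape $m/k$ and rate $1/b$. In particular, it is exponential with mean $b$ when $k=m$.

(ii) The $j^{\text{th}}$ smallest of $s$ independent exponential variables of mean $c$ has expectation $c(H_s-H_{s-j})$.

*Proof:* See Appendix A. ∎

### A. A Two-Phase Schedule

From now on, number the workers in the order in which they finish computing. Thus worker $j$ has computation time $X_{(j)}$ and communication time $S_j$. This numbering depends only on the computation times, so $S_1,\dots,S_n$ remain i.i.d., with the same law, and independent of the computation times.

For $k\le s\le n$, let $K_s$ be the $k^{\text{th}}$ smallest of $S_1,\dots,S_s$.

**Proposition 1.** For every $k$, every realization and every $s\in\{k,\dots,n\}$,

$$
\max\{X_{(1)}+S_{(k)},\ X_{(k)}+S_{(1)}\}\ \le\ T\ \le\ X_{(s)}+K_s. \tag{2}
$$

*Proof:* Lowering every computation time to $X_{(1)}$, or every communication time to $S_{(1)}$, cannot increase (1). Keeping only workers $1,\dots,s$ and raising their computation times to $X_{(s)}$ cannot decrease it. ∎

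### B. Lower and Upper Bounds

**Theorem 1** ([4, Theorem 2]). In the model of Section II with $k=m$, we have $\mathcal L\le\mathbb E[T]\le\mathcal U$, where

$$
\mathcal L=\max_{i\in[k]}\left(\frac{H_n-H_{n-k+i-1}}{\mu_1}+\frac{H_n-H_{n-i}}{(1-\epsilon)\mu_2}\right), \tag{3}
$$

$$
\mathcal U=\min_{k\le i\le n}\left(\frac{H_n-H_{i-k}}{\mu_1}+\frac{H_n-H_{n-i}}{(1-\epsilon)\mu_2}\right). \tag{4}
$$

Moreover, for all $n>k\ge1$,

$$
\mathcal L=\begin{cases}
\dfrac{1}{n\mu_1}+\dfrac{H_n-H_{n-k}}{(1-\epsilon)\mu_2}, & \epsilon\ge 1-\dfrac{\mu_1}{\mu_2},\\[3mm]
\dfrac{H_n-H_{n-k}}{\mu_1}+\dfrac{1}{n(1-\epsilon)\mu_2}, & \text{otherwise.}
\end{cases} \tag{5}
$$

*Proof:* See Appendix B. ∎

### C. Comparison with Earlier Proofs

The proof in [4] can be shortened by proving its two ordered-sum inequalities through counting. For Theorem 1, we omit these inequalities altogether. They are not needed for the lower bound, because the maximum in (3) occurs at $i=1$ or $i=k$, and these two terms are the means of the quantities on the left of (2). They are not needed for the upper bound, because $K_s$ is itself an order statistic of i.i.d. exponential variables, so its mean is known exactly. The calculus step is replaced by one comparison of finite sums, which also removes the large-$n$ assumption.

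## IV. Latency for General $k$

**Theorem 2** ([4, Theorem 3]). Let $G_1,\dots,G_n$ be independent Erlang variables of shape $m/k$ and rate $1$. In the model of Section II,

$$
\mathbb E[T]\ge\max_{i\in[k]}\left(\frac{m(H_n-H_{n-k+i-1})}{k\mu_1}+\frac{\mathbb E[G_{(i)}]}{(1-\epsilon)\mu_2}\right), \tag{6}
$$

$$
\mathbb E[T]\le\min_{k\le i\le n}\left(\frac{m(H_n-H_{i-k})}{k\mu_1}+\frac{\mathbb E[G_{(i)}]}{(1-\epsilon)\mu_2}\right). \tag{7}
$$

*Proof:* See Appendix C. ∎

*Remark 1:* The two counts in Appendix C reprove the ordered-sum inequalities of [6], for which we claim no novelty. They hold for every realization. Hence (6) and (7), and with them (3) and (4), remain valid under arbitrary dependence between the vector of computation times and the vector of communication times, provided each vector keeps its law.

## V. Tightness of the Two-Phase Bound

The right side of (2) gives the bound

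$$
\mathcal U^*=\min_{k\le s\le n}\big(\mathbb E[X_{(s)}]+\mathbb E[K_s]\big).
$$

Appendices B and C show that $\mathcal U^*$ never exceeds the upper bounds (4) and (7). For $k=m$, Lemma 1 gives

$$
\mathcal U^*=\min_{k\le s\le n}\left(\frac{H_n-H_{n-s}}{\mu_1}+\frac{H_s-H_{s-k}}{(1-\epsilon)\mu_2}\right). \tag{8}
$$

**Theorem 3.** For all parameter values in the model of Section II,

$$
\tfrac14\,\mathcal U^*\le\mathbb E[T]\le\mathcal U^*.
$$

*Proof:* See Appendix D. ∎

*Remark 2:* Neither $\mathcal L$ nor $\mathcal U$ is within a universal factor of $\mathbb E[T]$. Take $k=m=1$ and $a=b=1$. Then $\mathcal L=2/n$. Each candidate in (4) is a sum of $n+1$ reciprocals that are at least $1/n$, so $\mathcal U>1$. The $s^{\text{th}}$ candidate in (8) lies between $\frac sn+\frac1s$ and $\frac{s}{n-s+1}+\frac1s$. Thus $\mathcal U^*$, and hence $\mathbb E[T]$, has order $n^{-1/2}$.

## VI. Concluding Remarks

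With one inner product per worker, the latency bounds of [4] follow from monotonicity of the run-time and the means of exponential order statistics. General $k$ requires one additional count for each bound. In the same model, the two-phase schedule behind the proof determines the expected run-time to within a factor of four. We have not tried to optimize this constant.

## Appendix A: Proof of Lemma 1

(i) Conditioning on the number $l$ of attempts shows that the delivery time of one packet has density

$$
\sum_{l\ge1}(1-\epsilon)\epsilon^{l-1}\,\frac{\mu_2^{\,l}t^{l-1}e^{-\mu_2t}}{(l-1)!}=(1-\epsilon)\mu_2\,e^{-(1-\epsilon)\mu_2t},\qquad t>0.
$$

The variable $S_j$ is a sum of $m/k$ independent such times.

(ii) View the variables as clocks. By memorylessness, when $l$ clocks remain, the wait for the next one has mean $c/l$. Sum over $l=s,s-1,\dots,s-j+1$. ∎

## Appendix B: Proof of Theorem 1

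### A. Lower bound

Let $f(i)$ be the $i^{\text{th}}$ candidate in (3). By Lemma 1, the two quantities on the left of (2) have means $f(k)$ and $f(1)$. Hence $\mathbb E[T]\ge\max\{f(1),f(k)\}$.

Put $g(j)=\sum_{l=1}^{j}\frac1{n-l}$ for $0\le j<k$. The summands increase with $l$, so $g(k-i)+g(i-1)\le g(k-1)$. Therefore

$$
f(i)=\frac{a+b}{n}+a\,g(k-i)+b\,g(i-1)\ \le\ \frac{a+b}{n}+\max\{a,b\}\,g(k-1).
$$

Equality holds at $i=k$ if $b\ge a$, and at $i=1$ otherwise. Thus $\mathcal L=\max\{f(1),f(k)\}\le\mathbb E[T]$. Since $b\ge a$ is equivalent to $\epsilon\ge1-\mu_1/\mu_2$, this also proves (5).

### B. Upper bound

Given $k\le i\le n$, take $s=n+k-i$ in (2). By Lemma 1,

$$
\mathbb E[T]\le \mathbb E[X_{(s)}]+\mathbb E[K_s]=a(H_n-H_{i-k})+b(H_s-H_{n-i}).
$$

Since $H_s\le H_n$, this is at most the $i^{\text{th}}$ candidate in (4). ∎

## Appendix C: Proof of Theorem 2

Let $i\in[k]$. At least $k$ workers have delivered their results by time $T$, and at least $i$ of them have index $j>k-i$. Each of these satisfies $S_j\le T-X_{(j)}\le T-X_{(k-i+1)}$. Hence

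$$
T\ge X_{(k-i+1)}+S_{(i)}. \tag{9}
$$

Now let $k\le i\le n$ and $s=n+k-i$. Among the $i$ workers with the smallest communication times, at least $i-(n-s)=k$ have index at most $s$. Thus $K_s\le S_{(i)}$, and (2) gives

$$
T\le X_{(s)}+K_s\le X_{(n+k-i)}+S_{(i)}. \tag{10}
$$

By Lemma 1, $\mathbb E[X_{(j)}]=a(H_n-H_{n-j})$ and $\mathbb E[S_{(i)}]=b\,\mathbb E[G_{(i)}]$. Taking expectations in (9) and (10) proves (6) and (7). ∎

## Appendix D: Proof of Theorem 3

We first prove a form of a classical bound on the mean life of a series system; compare [9]. We use one published fact: if a continuously differentiable probability density on an open interval is log-concave, then its distribution function and its survival function are log-concave there [10].

**Proposition 2.** Let $V$ and $W$ be independent, and let each be an order statistic of a finite i.i.d. Erlang sample. Then

$$
\mathbb E[\min\{V,W\}]\ge\tfrac12\min\{\mathbb E[V],\mathbb E[W]\}.
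$$

*Proof:* An Erlang density $\phi$ is smooth and log-concave on $(0,\infty)$. If $F$ is its distribution function, the $j^{\text{th}}$ smallest of $s$ samples has density proportional to $F^{j-1}(1-F)^{s-j}\phi$. By the quoted fact, this density is log-concave, and hence so is its survival function.

Thus $t\mapsto\log\Pr[V>t]$ is concave on $[0,\infty)$ and vanishes at $0$. It is therefore subadditive:

$$
\Pr[V>t+u]\le\Pr[V>t]\Pr[V>u],\qquad t,u\ge0.
$$

Integrating over $u$ gives $\mathbb E[(V-t)^+]\le\Pr[V>t]\,\mathbb E[V]$. Conditioning on $W$, we obtain

$$
\mathbb E[\min\{V,W\}]=\mathbb E[V]-\mathbb E[(V-W)^+]\ge\Pr[V\le W]\,\mathbb E[V].
$$

The same holds with $V$ and $W$ exchanged, and one of $\Pr[V\le W]$ and $\Pr[W\le V]$ is at least $1/2$. ∎

The upper bound in Theorem 3 follows from (2). For the lower bound, put $x_s=\mathbb E[X_{(s)}]$ and $y_s=\mathbb E[K_s]$. Since $K_n=S_{(k)}$, the left side of (2) gives $\mathbb E[T]\ge\max\{x_k,y_n\}$. If $x_k\ge y_k$ or $x_n\le y_n$, it follows that $\mathcal U^*\le2\,\mathbb E[T]$.

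Otherwise, there is an $s$ with $k<s\le n$ such that $x_{s-1}<y_{s-1}$ and $x_s\ge y_s$. The candidates $s-1$ and $s$ then give

$$
\mathcal U^*\le2\min\{x_s,y_{s-1}\}.
$$

If $T<X_{(s)}$, then every worker that has delivered by time $T$ has index at most $s-1$ and communication time at most $T$. There are at least $k$ such workers, so $K_{s-1}\le T$. Hence $T\ge\min\{X_{(s)},K_{s-1}\}$ in every realization.

The variables $X_{(s)}$ and $K_{s-1}$ are independent order statistics of i.i.d. Erlang samples, of shapes $1$ and $m/k$ respectively. Proposition 2 yields

$$
\mathbb E[T]\ge\tfrac12\min\{x_s,y_{s-1}\}\ge\tfrac14\,\mathcal U^*. \qquad ∎
$$

## References

[1] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, pp. 1514–1529, 2018.

[2] A. Reisizadeh and R. Pedarsani, "Latency analysis of coded computation schemes over wireless networks," arXiv:1707.00040, 2017.

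[3] H. Park, K. Lee, J.-y. Sohn, C. Suh, and J. Moon, "Hierarchical coding for distributed computing," arXiv:1801.04686, 2018.

[4] D.-J. Han, J.-y. Sohn, and J. Moon, "Coded distributed computing over packet erasure channels," arXiv:1901.03610, 2019.

[5] D.-J. Han, J.-y. Sohn, and J. Moon, "Coded wireless distributed computing with packet losses and retransmissions," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

[6] H. A. David, "Inequalities for ordered sums," *Ann. Inst. Statist. Math.*, vol. 38, pp. 551–555, 1986.

[7] H. Weyl, "Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen," *Math. Ann.*, vol. 71, pp. 441–479, 1912.

[8] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, pp. 191–231, 1953.

[9] A. W. Marshall and F. Proschan, "Mean life of series and parallel systems," *J. Appl. Probab.*, vol. 7, pp. 165–174, 1970.

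[10] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Econ. Theory*, vol. 26, pp. 445–469, 2005.
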